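# THE ROBBINS–ISBELL FINITE MEMORY PROBLEM FOR POISSON, NORMAL AND OTHER POPULATIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** We consider a two-armed bandit whose player remembers only the last $r$ plays, with outcomes not restricted to heads and tails. For fixed $r\ge3$ and fixed means, the least attainable proportion of $n$ plays given to the inferior arm is $\exp\{-\Theta(\log n/\log\log n)\}$ for Poisson populations. It is $\exp\{-\Theta(\log n/(\log\log n)^{1/2})\}$ for normal populations of unit variance. The constants in these exponents are found to within a factor which tends to 1 as $r\to\infty$. To this accuracy they are attained by nonrandomized rules which depend on $n$ but not on the means.

For continuous densities on $[0,1]$ with different means, symmetric rules with memory three make the proportion arbitrarily small. If the densities are also positive, nonsymmetric rules adapted to the pair can do so with memory two, but symmetric rules cannot.

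**2. Introduction.** An experimenter samples repeatedly from two populations, or *arms*, choosing one at each play. One arm has distribution $F$ with mean $\theta$, the other has distribution $G$ with mean $\theta'<\theta$, and it is not known which is which. Robbins [13] showed that the proportion of plays given to $G$ can be made to tend to zero. For Poisson or normal populations it can be held to the order $(\log n)/n$ over $n$ plays [8].

In 1956, Robbins [14] required each choice to depend only on the last $r$ plays, and took the populations to be coins. His rule was improved by Isbell [7], and then by Smith and Pyke [16], who used de Bruijn sequences to run tests much longer than the memory. Samuels [15] improved these rules by randomization. More recently Geiger, Eloy and Wyart [5] stored information in periodic patterns of play. For coins a positive proportion of the plays is always lost [4], unless the rule is allowed a clock [2].

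Smith and Pyke sought a rule which is best for all parameter values at once, and conjectured that symmetric rules suffice. They also hoped that their method would carry over to other populations, and proposed the scanning of two Poisson processes in units of time as an example.

General populations have since been studied under a different constraint, a bound on the number of internal states; see [4], [6] and the survey [1]. With finitely many states the error can be made small only if the likelihood ratio is unbounded. For two states and $n$ normal observations, the logarithm of the least error is of order $-(\log n)^{1/2}$ [3]. These results do not limit a memory of Robbins' kind, since $r$ counts or real numbers can take infinitely many values.

The purpose of this paper is to find what such a memory is worth. The experimenter cannot choose the values that he observes. He can, however, wait until they spell out a prescribed word, and use his choice of arms to certify that they have done so. This gives arbitrarily long tests with memory three. We shall see that for Poisson and normal populations, and large $r$, nothing does appreciably better.

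A *memory state* is an $r$-tuple $((a_1,x_1),\dots,(a_r,x_r))$ of arms and outcomes, the oldest first. Its *arm word* is $a_1\cdots a_r$. A *rule* is a measurable function of the memory state, the same at every play, which gives the probability that arm 1 is played next. It is *symmetric* if exchanging the arms in the memory state exchanges their probabilities of being played.

The *loss* $L_n=L_n(R)$ of a rule $R$ is the expected proportion of the first $n$ plays given to $G$, with the supremum taken over initial states and over the two assignments of $F,G$ to the arms. Since $nL_n$ is subadditive, $L_\infty=\lim L_n$ exists and $L_\infty\le L_n$. The worth used in [7] and [16] corresponds to $\theta-(\theta-\theta')L_\infty$.

A *necklace* is a class of words in $\{1,2\}^r$ under rotation. The number $Z_r$ of necklaces is asymptotic to $2^r/r$. Write $\ell=\log\log n$, and set

$$\gamma_r=r\,\log\frac{\theta}{\theta'}\cdot\frac{\log n}{\ell}\quad\text{(Poisson)},\qquad \gamma_r=\Big(\frac{r-1}{2}\Big)^{1/2}(\theta-\theta')\,\frac{\log n}{\ell^{1/2}}\quad\text{(normal)}.$$

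THEOREM 2.1. *Let $F$ and $G$ both be Poisson with positive means, or both be normal with variance 1. Fix $r,\theta,\theta'$ and let $n\to\infty$.*

(a) *If $r\ge2$, all rules with memory $r$, even randomized ones depending on $n,\theta,\theta'$, satisfy*
$$-\log L_n\le(Z_r-1+o(1))\,\gamma_r.$$

(b) *If $r\ge3$, there are nonrandomized rules with memory $r$, depending on $n$ and on the family but not on $\theta,\theta'$, which satisfy*
$$-\log L_n\ge(M_r-1-o(1))\,\gamma_{r-1}.$$
*Here $M_r\ge2$ depends only on $r$, and $M_r/Z_r\to1$ as $r\to\infty$.*

Thus, if first $n\to\infty$ and then $r\to\infty$, the best value of $-\log L_n$ in the two cases is asymptotic to

$$2^r\log\frac{\theta}{\theta'}\cdot\frac{\log n}{\log\log n}\qquad\text{and}\qquad\frac{2^r(\theta-\theta')}{(2r)^{1/2}}\cdot\frac{\log n}{(\log\log n)^{1/2}}.$$

In this asymptotic sense the rules in (b) are uniformly best. We do not determine the exact constant for a fixed $r$.

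The method also works without a parametric family.

THEOREM 2.2. *There are symmetric nonrandomized rules with memory three, depending only on $n$, such that for all $F,G$ with continuous densities on $[0,1]$ and means $\theta>\theta'$,*
$$-\log L_n\ge\Big(\frac12\log\frac{1+\theta}{1+\theta'}-o(1)\Big)\frac{\log n}{\ell}.$$
*If both densities are positive, all rules with a fixed memory $r$ satisfy $-\log L_n=O(\ell^{-1}\log n)$.*

In all three families, therefore, the supremum of the worth with memory three is the full mean $\theta$. With memory two, symmetry becomes an obstacle.

THEOREM 2.3. *Let $F\ne G$ and $K^{-1}\le dF/dG\le K$.*

(a) *There is a constant $c_K>0$ such that every symmetric rule with memory two, randomized or not, has $L_\infty\ge c_K$.*

(b) *If $F$ has no atoms, there are nonsymmetric nonrandomized rules with memory two, depending on $F$ and $G$, for which $L_\infty$ is arbitrarily small.*

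The rules in (b) distinguish only finitely many classes of outcomes. Hence the symmetry conjecture of [16] is false if coins are replaced by dice with sufficiently many faces. We do not settle it for coins.

**3. The class of rules $R_r^{N}$.** The tests defined here descend from those of [16]. The use of necklaces as resting places is taken from [5]. Their arrangement in a line with slow exits from the ends follows [6]; see also [15].

Fix $r\ge3$, and let $H_1,\dots,H_B,T_1,\dots,T_B,E$ be disjoint sets of outcomes, to be chosen in Section 4. A play shows the *mark* $(i,u)$ if it uses arm $i$ and its outcome lies in $H_u$, or if it uses the other arm and its outcome lies in $T_u$. Such a mark *favors* arm $i$. A play with outcome in $E$ shows the mark $\star$. All other plays are *blank*.

Put $d=\lfloor\log_2r+\frac12\log_2\log_2r\rfloor$. A word $w=w_1\cdots w_r$ is *plain* if, read cyclically, it has no $d$ consecutive letters which are all equal or which alternate. It is *good* if $r\ge2d+2$, it is plain, $w_1=w_r$, and there is an index $e=e(w)\le r-2$ such that changing $w_e$ makes the last $d+2$ letters alternate. Plainness then forces $e>r-d$.

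The *homes* $w^1,\dots,w^M$ are the constant words $w^1=1\cdots1$ and $w^M=2\cdots2$, together with one good word from each necklace that contains one, in any order. This defines $M=M_r$. For the constant homes put $e=r-1$. In every home, $w_1=w_r$ and $w_{e+1}\cdots w_r$ alternates.

Let $N$ and $b$ be integers with $4r\le2N\le b^{r-2}$. There is one *test* for each ordered pair $(w,w')$ of neighboring homes in the list. Its *checkpoints* are the times $\tau_0,\tau_0+2,\dots,D$, where $D\in\{r+2N,r+2N+1\}$ and

$$\tau_0=2r-e(w)-1\quad(w\text{ good}),\qquad\tau_0=r+2\quad(w\text{ constant}).$$

The test has a *script* of marks $m_1,\dots,m_D$. These favor arm 1 if $w'$ precedes $w$ in the list, and arm 2 otherwise. The first $2r$ and the last $2r$ marks are *isolated*: each occurs nowhere else in any script. The others are taken from $b$ marks reserved for this test, arranged so that no block of $r-2$ marks is repeated. This is possible because some word on $b$ letters contains each such block exactly once [9]. Finally, if $w$ is constant, $m_1$ is replaced by $\star$. It suffices to take $B=(M-1)(b+4r)$.

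DEFINITION. The *procedure* starts from any state whose arm word is a rotation of a home, and has three phases.

(i) *Rest.* Play the arm used $r$ plays before, unless a test begins.

(ii) *Test.* The test $(w,w')$ begins when, at rest, the arm word is $w_e\cdots w_rw_1\cdots w_{e-1}$ and the last $r$ marks are $m_1,\dots,m_r$. Number these plays $1,\dots,r$, and from then on change arms at every play. The test *fails* at the first checkpoint $\tau$ by which some play $t$ has not shown $m_t$; in that case put $v=w$. If there is no such checkpoint, it *succeeds*; in that case put $v=w'$, and let $\tau$ be whichever of $D+1,D+2$ is a play of arm $w'_r$.

(iii) *Return.* After play $\tau$, play the arms $v_1,\dots,v_{e(v)}$, and then rest.

[For $r=3$ the only homes are $111$ and $222$. From $111$, the marks $\star,m_2,m_3$ start the plays $2,1,2,1,\dots$. At each checkpoint the oldest mark in the memory is known to be right, and it names the two marks which should follow it.]

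If $w$ is good, the test starts by playing the changed letter at position $e$, and then continues along $w$. Time $\tau_0$ corresponds to position $r-2$. So the arm played at each checkpoint is $w_r$, and the last $d$ arms alternate from time $\tau_0$ through time $\tau$. In all cases it follows that

$$a_\tau=v_r=v_1,\quad\text{and if }v\text{ is good then }a_{\tau-d+1}\cdots a_\tau\text{ alternates.}\tag{3.1}$$

A return therefore ends with the arm word $v_{e+1}\cdots v_rv_1\cdots v_e$, which is a rotation of $v$.

LEMMA 3.1. *The arm which the procedure plays next is determined by the arms and marks of the last $r$ plays.*

PROOF. Call the times $r+1\le t<\tau+e(v)$ *busy*. We first show that at a busy time the arm word is not a rotation of a home. It is not constant, since it includes the change of arm from play $t-1$ to play $t$ if $t\le\tau$, and from $\tau-1$ to $\tau$ otherwise.

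If there are good homes, we must also show that the arm word is not plain. There are three cases.

Suppose that $t\le\tau$ and $w$ is good. Before $\tau_0$ the arm word is a rotation of $w$ with $w_e$ changed. From $\tau_0$ on its last $d$ letters alternate.

Suppose that $t=\tau+i$ with $i\ge1$ and $v$ good. The arm word is a rotation of $v_1\cdots v_i\,a_{\tau+i+1-r}\cdots a_\tau$. Since $i<e(v)$, the last $d$ letters of this word alternate, by (3.1).

In the remaining case, either $t\le\tau$ and $w$ is constant, or $t>\tau$ and $v$ is constant. Read cyclically, the arm word consists of one constant part and one alternating part. One of them has length at least $r/2\ge d$.

The memory thus shows whether the procedure is at rest, and at rest the assertion is clear.

Next, at a busy time $t$ the oldest play in the memory shows its scripted mark $m_{t-r+1}$, with one exception. If $w$ is good and the test fails at $\tau_0$, then $t-r+1\le r-1$, and these marks were verified when the test began. Otherwise the marks through time $\tau-2$ are right. We have $t-r+1\le\tau-2$ except at the last busy time of a return to a constant home.

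At that exceptional time the arm word is one letter followed by $r-1$ copies of the other. No other busy time has such an arm word. Indeed its last two arms agree, so a return is in progress, and its only change of arm must be the one from $\tau-1$ to $\tau$. Hence $t=\tau+r-2$ and $e(v)=r-1$. The exception is therefore recognized, and the last arm is repeated.

At all other busy times the oldest mark identifies the test. If this mark is isolated, it also gives $t$. A return is then in progress exactly when the memory contains equal arms at times $j,j+1$ with $j\ge r$. The first such $j$ is $\tau$, and $v=w'$ exactly when $\tau>D$. If no return is in progress, all the marks not yet verified are in the memory and can be compared with the script.

If the oldest mark is not isolated, then $2r<t-r+1\le D-2r$. Any pair of equal successive arms then signals a return to $w$, and the first pair locates $\tau$ within the memory. If there is no such pair, the first $r-2$ marks in the memory are right. They determine $t$, and the last two can be checked. In every case the next arm is determined. ∎

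The rule $R_r^N$ follows the procedure in every state which the procedure can reach, and repeats the last arm in all other states. Since constant words are homes, it joins the procedure within $r$ plays from any initial state. When $M=2$, as it is for $r=3$, we use the same numbers $u$ in both scripts, and the rule is symmetric.

LEMMA 3.2. *$M_r/Z_r\to1$ as $r\to\infty$.*

PROOF. Choose a word uniformly at random. It fails to be plain with probability at most $4r2^{-d}\to0$.

Let $X$ count the pairs consisting of a rotation $w$ of this word and an index $e$, with $d/3\le r-e\le2d/3$, for which $w_1=w_r$ and changing $w_e$ makes the last $d+2$ letters alternate. Each such event prescribes, for $d+2$ consecutive pairs of neighboring letters, whether they agree. Its probability is $2^{-d-2}$, so $EX$ is of order $rd2^{-d}\to\infty$.

For large $r$, two events concerning disjoint sets of pairs are independent. Two different events whose positions are shifted by less than $d/3$ are incompatible. For shift zero this is clear. Otherwise the final agreement required by one falls in the last alternating stretch of the other.

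Each event overlaps $O(d^2)$ others, and each joint probability is thus at most $2^{-d-2-d/3}$. Hence $\operatorname{Var}X\le(1+o(1))EX$, and $X>0$ with probability tending to 1. All but $o(2^r)$ words therefore have a good rotation, and $Z_r\ge M_r\ge(1-o(1))2^r/r$. ∎

**4. The loss of the rules $R_r^N$.** Let arm $i$ have distribution $F_i$ and mean $\theta_i$. The parameters of the rule, and two further numbers $c$ and $\beta\ge1$, will depend on $n$. Put

$$h=\ell^{-1/4}\log n,\qquad N=\lfloor(\log n-2h)/c\rfloor.$$

Assume that the probability of a blank is bounded away from zero on both arms. Assume also that, for constants $\xi_1,\xi_2$ and uniformly in $u,u'\le B$,

$$\log[F_i(H_u)F_{3-i}(T_{u'})]=-c+\beta(\xi_i+o(1)),\qquad\log F_i(E)=-h+o(N\beta),\tag{4.1}$$

$$N\to\infty,\qquad c=o(N\beta),\qquad N\beta=o(h),\qquad2N\le b^{r-2}.\tag{4.2}$$

THEOREM 4.1. *Suppose that under both assignments these assumptions hold, the better arm has the larger $\xi_i$, and $|\xi_1-\xi_2|=\xi>0$. Then*
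$$-\log L_n(R_r^N)\ge(M-1-o(1))N\beta\xi.$$

PROOF. Let arm 1 be the better one; the other case is the same with the list of homes reversed. Put $\Gamma=N\beta\xi$ and $q_i=\exp(-Nc+N\beta\xi_i)$. Write $y\lesssim y'$ for $y\le y'\exp\{o(N\beta)\}$.

By (4.1) and (4.2), each mark other than $\star$ has probability $\gtrsim1$ on either arm. Since the arms alternate during a test, a test favoring arm $i$ succeeds, once begun, with probability $q_i\exp\{o(N\beta)\}$.

Say that the current home changes when a test succeeds, and call the period between changes a *sojourn*. At any moment of a sojourn at $w^j$, $j>1$, a suitable run of at most $4r$ blanks brings the procedure to rest with the arm word required in (ii). If the script of the test $(w^j,w^{j-1})$ follows, the sojourn ends. All this takes $O(N)$ plays. Hence the expected remaining length of the sojourn is

$$\lesssim1/q_1\quad(1<j<M),\qquad\lesssim e^h/q_1\quad(j=M).\tag{4.3}$$

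At most one test begins at each play. So a sojourn at $w^j$, $1<j<M$, other than the initial sojourn, ends with a move to $w^{j+1}$ with conditional probability at most some $p\lesssim q_2/q_1=e^{-\Gamma}$.

As $p\to0$, the expected number of sojourns before $w^1$ is reached is $O(1)$ from any start. Moreover $(2p)^{-j}$ is a supermartingale while $1<j<M$, so an absence from $w^1$ reaches $w^M$ with probability at most $(2p)^{M-2}$. By (4.3), and since $\Gamma=o(h)$, the expected length of an absence is $\lesssim e^{h-(M-2)\Gamma}/q_1$.

After the first $r$ plays, a test begins from $w^1$ at a given time with probability $\lesssim e^{-h}$, because it needs the mark $\star$. It uses $O(N)$ plays and causes an absence with probability $\lesssim q_2$. The initial state, and the tests begun during the first $r$ plays, contribute $\lesssim e^h/q_1$ further plays. The expected proportion of plays of arm 2 is therefore

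$$\lesssim\frac{e^h}{nq_1}+e^{-h}\Big(N+\frac{q_2}{q_1}\,e^{h-(M-2)\Gamma}\Big)\lesssim e^{-(M-1)\Gamma},$$

where we used $Nc+2h\le\log n$. ∎

We now choose the sets for the three families. The values of $b$, $\beta$ and $c$ are given in Table I. In each case $B=O(b)$.

*Poisson populations.* Let $H_u=\{\beta+u\}$ and $T_u=\{u\}$. Then
$$\log F_i(H_u)=-\log\beta!+\beta\log\theta_i+O(B\log\beta),\qquad\log F_i(T_u)=O(B\log\beta),$$
and $B\log\beta=o(\beta)$. Let $E=\{k\}$, where $k$ is the least integer with $\log k!\ge h$. Then $k\sim h/\ell$ and $\log F_i(E)=-h+O(h/\ell)$. The outcome 0 is blank.

*Normal populations.* Cut $(\beta,\beta+1/\beta]$ into $B$ equal intervals $H_u$. Let $T_u=-H_u$ and $E=[0,e^{-h}]$. Then $\log F_i(H_u)$ and $\log F_i(T_u)$ are
$$-\tfrac12\beta^2-\log(B\beta)\pm\beta\theta_i+O(1),$$
with the plus sign for $H_u$.

*Continuous densities on $[0,1]$.* Cut $[0,1)$ into $n$ equal intervals $[y,y+1/n)$, and each of these into $4B$ equal slots. Within each interval, give slot $u$ to $T_u$, the fraction $(1+y)/2$ of slot $B+u$ to $H_u$, and the fraction $e^{-h}$ of slot $2B+1$ to $E$. By uniform continuity,
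$$F_i(T_u)\sim\frac1{4B},\qquad F_i(H_u)\sim\frac{1+\theta_i}{8B},\qquad F_i(E)\sim\frac{e^{-h}}{4B}.$$

TABLE I. *Parameters of the rules*

| | Poisson | Normal | Continuous densities |
|---|---|---|---|
| $b$ | $\lceil(\log n)^{1/(r-1)}\rceil$ | $\lceil(\log n)^{1/(r-2)}\rceil$ | $\lceil(\log n)^{1/(r-2)}\rceil$ |
| $\beta$ | $\lfloor b\ell^2\rfloor$ | $(2\log b)^{1/2}$ | $1$ |
| $c$ | $\log\beta!$ | $\beta^2+2\log(B\beta)$ | $\log(32B^2)$ |
| $\xi_i$ | $\log\theta_i$ | $\theta_i-\theta_{3-i}$ | $\log(1+\theta_i)$ |
| $N\beta/\log n\sim$ | $(r-1)/\ell$ | $((r-2)/(8\ell))^{1/2}$ | $(r-2)/(2\ell)$ |

Conditions (4.1) and (4.2) follow from these values, and none of the choices involves the unknown means. Theorem 4.1 and Lemma 3.2 now give Theorem 2.1(b). The case $r=3$, $M=2$ gives the first part of Theorem 2.2.

**5. A bound for all rules.** Let $r\ge2$, and let $F\ne G$ have positive densities $f,g$ with respect to some measure. A *node* $(a_1,x_1,\dots,a_{r-1},x_{r-1},a_r)$ consists of the last $r-1$ plays and the arm chosen for the next play. For $s\ge1$ put

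$$k_s=f^{1+s}g^{-s}+g^{1+s}f^{-s},\qquad\Lambda=\int k_s.$$

Let $\omega$ be the measure on nodes with density $\prod_ik_s(x_i)$ for each choice of arms. Let $\Omega$ be the largest number of disjoint sets of nodes each having $\omega$-measure at least $\frac12$. Clearly $\Omega\le2^{r+1}\Lambda^{r-1}$.

THEOREM 5.1. *Suppose that $s=s_n\to\infty$ and $(\Omega+1)(\log\Lambda+\ell)=o(\log n)$. Then all rules with memory $r$ satisfy*
$$-\log L_n\le(Z_r-1+o(1))\,s^{-1}\log n.$$

Following Hellman and Cover [6], we order the nodes by likelihood ratio and balance the flows across each level. Their argument counts states, which is impossible here. We show instead that the stationary mass changes exponentially fast with the level, and that it can have only $Z_r$ substantial peaks.

Fix a rule and an initial state. The nodes form a Markov chain. Modify it so that at each step, with probability $\delta\le\frac12$, it restarts from its initial law instead of making a play. Let $P$ denote the hypothesis that arm 1 has distribution $F$, and $Q$ the opposite hypothesis. The stationary laws $\pi_P,\pi_Q$ are the discounted occupation measures of the original chain. Hence

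$$\varepsilon:=\max\{\pi_P(a_r=2),\ \pi_Q(a_r=1)\}\le n\delta L_n+(1-\delta)^n.\tag{5.1}$$

The two laws are equivalent. Fix a finite version of the *level* $\lambda=\log(d\pi_P/d\pi_Q)$.

Call a set of nodes a *trap* if, under at least one of the hypotheses, the stationary probability of a step out of it is less than $\kappa$ times its own stationary probability.

LEMMA 5.1. *For some $\kappa>0$ depending only on $r,F,G$, there are at most $Z_r$ disjoint traps.*

PROOF. The de Bruijn graph has vertex set $\{1,2\}^r$ and edges $a_1\cdots a_r\to a_2\cdots a_{r+1}$. Mykkeltveit [10] proved that some $Z_r$ vertices meet all its cycles. It therefore has at most $Z_r$ disjoint cycles. We reduce to this statement by Ramsey's theorem, a device used in a similar way in [11].

Suppose that there are $Z_r+1$ disjoint traps. Put $m=2^r+r-1$ and $p_0=\int\min(f,g)$, and let $\mu$ have density $\min(f,g)/p_0$. Whichever arm is played, its outcome may be regarded as drawn from $\mu$ with probability $p_0$. So with probability at least $(p_0/2)^m$, the next $m$ steps have no restart and have independent outcomes drawn from $\mu$.

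Call a string of $m$ outcomes *bad* for a trap if no sequence of arms puts all the nodes at times $r-1,\dots,m$ in that trap. Started from the appropriate stationary law conditioned on the trap, the chain leaves it within $m$ steps with probability less than $m\kappa$. The bad strings thus have $\mu^m$-measure at most $m\kappa(2/p_0)^m$.

By Ramsey's theorem [12] there is an $m'$ such that every coloring of the $(r-1)$-subsets of $\{1,\dots,m'\}$ with $(Z_r+2)^{2^r}$ colors is constant on the subsets of some $m$-set. If $\kappa$ is small, a union bound gives outcomes $y_1,\dots,y_{m'}$ with no subsequence of length $m$ that is bad for any trap.

An $(r-1)$-subset gives $r-1$ outcomes in order. Color it by the function which assigns to each arm word the trap, if any, containing the resulting node. On some subsequence of length $m$ this function is always the same. Since that subsequence is not bad, the arm words assigned to each trap contain a walk with $2^r+1$ vertices, and hence a cycle. This gives $Z_r+1$ disjoint cycles, a contradiction. ∎

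Given $a\le b$, call a node *low* if $\lambda\le a$, *middle* if $a<\lambda<b$, and *high* otherwise. An *excursion* is a path $v_0,\dots,v_\sigma$, together with its outcomes, which starts outside the middle and stops at the first time $\sigma\ge1$ when it is outside again. Give $v_0$ its stationary weight, and denote the resulting measures on excursions by $P$ and $Q$.

When the exit time from the middle has bounded expectation, stationarity has two standard consequences. First, the stationary measure of a set of middle nodes is the integral of the number of visits to it by an excursion. Second, the excursions from low to high have the same measure as those from high to low. Denote this measure by $\Phi_P$ or $\Phi_Q$, and by $\varphi_P(u)$ or $\varphi_Q(u)$ when $a=b=u$.

Call $(a,b)$ *thin* if the middle has $\omega$-measure at most $\frac12$. Put

$$\Psi(u)=\int e^{-s|\lambda-u|}\,d\pi_P,$$

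and let $\Psi_0(u)$ be the same integral over the low and high nodes only.

LEMMA 5.2. *Suppose that $r\delta\Lambda^r\le\frac14$, and put $A=4r\Lambda^r$. If $(a,b)$ is thin and $a\le u\le b$, then*

$$\Phi_P+e^u\Phi_Q\le2Ae^{2s}\Psi_0(u),\tag{5.2}$$

$$\Psi(u)\le51(b-a+1)A^3e^{3s}\Psi_0(u).\tag{5.3}$$

PROOF. Let $S_t$ be the log likelihood ratio of $P$ to $Q$ for the outcomes in the first $t$ steps. Weight each step by $\exp(s|S_t-S_{t-1}|)$. Under either hypothesis a step has expected weight at most $\Lambda$.

After $r-1$ steps without a restart, the node records all the arms and outcomes of those steps. Such paths ending in the middle therefore have total expected weight at most $\frac12$, by thinness. Paths with a restart add at most $r\delta\Lambda^r\le\frac14$. Summing over blocks of $r-1$ steps gives, for every starting node $v$ and either hypothesis,

$$E_v\sum_{t=1}^{\sigma}e^{s|S_t|}\le A.\tag{5.4}$$

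In particular $E_v\sigma\le A$.

The log likelihood ratio of the first $t$ steps of an excursion is $Y_t=\lambda(v_0)+S_t$. Call this segment *exceptional* if it starts low and $Y_t\ge u-2$, or if it starts high and $Y_t\le u+2$. Measure the first kind by $P$ and the second by $e^uQ$. On high nodes $e^u\,d\pi_Q\le d\pi_P$. So Markov's inequality and (5.4) bound the total measure of the exceptional segments, summed over $t$, by
$$X=Ae^{2s}\Psi_0(u).$$

On the other segments, $dP\le e^{-2}e^u\,dQ$ if they start low, and $e^u\,dQ\le e^{-2}\,dP$ if they start high. Compute $\Phi_P$ from upward crossings and $\Phi_Q$ from downward crossings. This gives
$$\Phi_P+e^u\Phi_Q\le e^{-2}(e^u\Phi_Q+\Phi_P)+X,$$
and (5.2) follows.

Now let $J$ be the set of middle nodes with $|\lambda-u|\le1$. On $J$, the measures $\pi_P$ and $e^u\pi_Q$ differ by a factor of at most $e$. Let $J_0$ be the part of $J$ from which the chain exits low with $P$-probability at least $\frac12$, and put $J_1=J\setminus J_0$. By the Cauchy–Schwarz inequality and (5.4),
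$$P_v(\text{exit high})^2\le A\,Q_v(\text{exit high}).$$
From $J_1$, therefore, the chain exits high with $Q$-probability at least $1/(4A)$.

The excursions which start high and visit $J_0$ have $P$-measure at most $2\Phi_P$. From its first visit onward, such an excursion makes at most $A$ visits on average. The excursions which start low contribute at most $e^{-2}e^u\pi_Q(J_0)+X$ to $\pi_P(J_0)$. Hence
$$\pi_P(J_0)\le2A\Phi_P+e^{-1}\pi_P(J_0)+X.$$
In the same way,
$$e^u\pi_Q(J_1)\le4A^2e^u\Phi_Q+e^{-1}e^u\pi_Q(J_1)+X.$$
Together with (5.2), these give $\pi_P(J)\le50A^2X$.

Apply this bound at the points $u'=a,a+1,\dots$ of $[a,b]$. The corresponding sets $J$ cover the middle. Since $e^{-s|u-u'|}\Psi_0(u')\le\Psi_0(u)$, each contributes at most $50A^3e^{3s}\Psi_0(u)$ to $\Psi(u)$. This proves (5.3). ∎

PROOF OF THEOREM 5.1. Jensen's inequality gives $s=O(\log\Lambda)=o(\log n)$. Fix $\eta>0$ and put
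$$U=(Z_r-1+\eta)s^{-1}\log n,$$
so that $U\to\infty$ and $U=o(\log n)$. Suppose that for infinitely many $n$ some rule has $L_n\le e^{-(1+\eta)U}$. It suffices to derive a contradiction.

Take $\delta=2U/n$. Then Lemma 5.2 applies for large $n$, and (5.1) gives $\varepsilon=o(e^{-U})$. Consequently

$$\pi_P(\lambda\le U)\le(1+e^U)\varepsilon\to0,\qquad\pi_Q(\lambda\ge-U)\le(1+e^U)\varepsilon\to0.\tag{5.5}$$

Put $\psi=\log\Psi$ and $\alpha=\log[102(2U+1)A^3e^{3s}]$. Then $\alpha\to\infty$ and $(\Omega+1)\alpha=o(\log n)$. By (5.2) with $a=b=u$,

$$\varphi_P(u)+e^u\varphi_Q(u)\le e^{\alpha+\psi(u)}.\tag{5.6}$$

Let $|u|\le U$. The restart law gives mass at least $\frac12$ to one side of $u$. By (5.5), one of the stationary laws gives mass at least $\frac12$ to the other side. So $\varphi_P(u)+\varphi_Q(u)\ge\delta/4\ge1/n$, and

$$-\log n-U-\alpha\le\psi(u)\le0\qquad(|u|\le U).\tag{5.7}$$

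We first bound the variation of $\psi$ from below. If $(a,b)\subset[-U,U]$ is thin, (5.3) gives
$$\psi(u)\le\alpha+\max\{\psi(a)-s(u-a),\ \psi(b)-s(b-u)\}\qquad(a\le u\le b).$$
Since $\psi$ has Lipschitz constant $s$, the two linear functions meet at some $u\in[a,b]$. At that point
$$\psi(a)+\psi(b)-2\psi(u)\ge s(b-a)-2\alpha.$$

Starting from $-U$, cut off successively the longest thin interval $(a,b)$ that stays within $[-U,U]$. Except for the last interval, each set $\{a<\lambda\le b\}$ has $\omega$-measure at least $\frac12$. There are thus at most $\Omega+1$ intervals. We obtain points $-U=u_0\le\dots\le u_k=U$, with $k\le2\Omega+2$, such that

$$\sum_i\big(|\psi(u_{i+1})-\psi(u_i)|-2\alpha\big)^+\ge2sU-o(\log n).\tag{5.8}$$

We next bound this sum from above. Suppose that $a<u<b$ and $\psi(u)\ge\max\{\psi(a),\psi(b)\}+2\alpha$. Then
$$\pi_P(a<\lambda\le b)\ge\Psi(u)-\Psi(a)-\Psi(b)\ge\tfrac12\Psi(u).$$
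By (5.6), the flow out of this set is at most $2e^{-\alpha}\Psi(u)$, so it is a trap for large $n$. Also, if $|u|\le U$ and $\psi(u)\le-U-2\alpha$, then (5.5) and (5.6) show that both $\{\lambda>u\}$ and $\{\lambda\le u\}$ are traps.

Fix a real number $y$. List in order those $u_i$ at which $\psi\le y$ or $\psi\ge y+2\alpha$. Let the points of the first kind form $p(y)$ runs in this list. Choosing one point from each run gives $p(y)-1$ disjoint traps between the chosen points. If $y\le-U-2\alpha$ and $p(y)\ge1$, there are two more traps at the ends. Lemma 5.1 therefore gives $p(y)\le Z_r+1$ always, and $p(y)\le Z_r-1$ for $y\le-U-2\alpha$.

At most $2p(y)$ of the steps from $\psi(u_i)$ to $\psi(u_{i+1})$ cross the whole interval $[y,y+2\alpha]$. The integral over $y$ of the number of such steps is the left side of (5.8). By (5.7), that sum is at most
$$2(Z_r-1)\log n+2(Z_r+1)(U+2\alpha)=(2Z_r-2+o(1))\log n.$$
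This contradicts (5.8), since $sU=(Z_r-1+\eta)\log n$. ∎

The proof used only one initial state. The bound therefore holds even if the experimenter may choose that state.

PROOF OF THEOREM 2.1(a). Fix $0<\eta<1$. For normal populations,
$$\Lambda=2\exp\{s(s+1)(\theta-\theta')^2/2\}.$$
Choose $s$ so that $\Lambda^{r-1}=(\log n)^{1-\eta}$. Then Theorem 5.1 applies, and $s^{-1}\log n\sim(1-\eta)^{-1/2}\gamma_r$.

For Poisson populations put $z=\theta(\theta/\theta')^s$. Then $k_s(x)\le2e^{s\theta}z^x/x!$. For large $s$ this gives
$$\Lambda\le e^{2z},\qquad\sum_{x>3rz}k_s(x)\le e^{-3rz}\sum_xe^xk_s(x)\le e^{(4-3r)z}.$$
The nodes containing a count above $3rz$ thus have total $\omega$-measure at most $r2^re^{-rz}\to0$. Every set of measure at least $\frac12$ must contain one of the other nodes, so $\Omega\le2^r(3rz+1)^{r-1}$.

Choose $s$ so that $z^r=(\log n)^{1-\eta}$. Then Theorem 5.1 applies, and $s^{-1}\log n\sim(1-\eta)^{-1}\gamma_r$. In both cases let $\eta\to0$. ∎

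If $K^{-1}\le f/g\le K$, then $\Lambda\le2K^s$, and we may take $s$ to be a small multiple of $\ell$. This completes the proof of Theorem 2.2, since a rule with memory one also has memory two. More generally, whenever $\Lambda$ is finite for all $s$, letting $s$ grow slowly shows that $L_n\ge n^{-o(1)}$ for every fixed memory.

**6. Rules with memory two.** We now prove Theorem 2.3.

PROOF OF (a). Use the chain of Section 5 with $r=2$. Let it restart with equal probabilities from two states which are mirror images under exchange of the arms. Treat the restart nodes as separate copies, so that they have level 0. By symmetry we may take mirror nodes to have opposite levels.

We show that $\varepsilon$ is bounded below in terms of $K$ whenever $\delta\le\frac14$. The assertion then follows from (5.1), on taking $n\delta$ to be a large constant and letting $n\to\infty$.

Suppose that $\varepsilon$ is small. For each outcome $x$, the nodes $(1,x,1)$ and $(1,x,2)$ have total $\pi_P$-density $(1-\delta)(1-\varepsilon)f(x)$, and total $\pi_Q$-density at most $\varepsilon g(x)$. So one of them, the *top node* of $x$, has $\pi_P$-density at least $f(x)/4$ and level at least $U=-\log(4K\varepsilon)$. Its mirror image has level at most $-U$.

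Measure the nodes $(i,x,j)$ by the density $f+g$, which has total mass 8. If $\varepsilon$ is small in terms of $K$, some interval $I=(a,b)\subset(0,U)$ with $e^{b-a}>4K^{16}$ has a middle of mass at most $\frac1{16}$. The same is then true of $-I$. For either interval, from any node, the next node is a middle node with probability at most $\frac1{16}$.

We claim that, for either interval, at least half of $\Phi_P$ is carried by upward crossings of at most 8 steps. Let $\chi(v)$ be the $P$-probability of exiting high from the middle node $v$.

First consider the middle nodes of the form $(1,x,\cdot)$. For each $x$ there is at most one, say $v_x$, and the other node with that outcome is high. Put $\chi_1=(1-\delta)\int\chi(v_x)\,dF(x)$, integrated over those $x$ for which $v_x$ exists. Whenever arm 1 is due, the excursion ends high with probability at least $\chi_1$. It moves next to a middle node and later ends high with probability at most $\chi_1$.

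Let $\rho$ be the measure of the excursions which start low and in which arm 1 is ever due. Then $\Phi_P\ge\rho\chi_1$. After the first such time, the expected number of further times in the middle is less than $\frac18$. So the upward crossings with two or more middle nodes $(1,\cdot,\cdot)$ have measure at most $\rho\chi_1/8\le\Phi_P/8$.

Next let $V$ be the set of $x$ for which $(2,x,2)$ is a middle node, and let $V'$ be the part of $V$ where $\chi(2,x,2)\le\frac12$. For $x\in V$, the top node must be $(1,x,2)$, and $(2,x,1)$ is low. These top nodes have mass at least $G(V)/(4K)$. If the next outcome lies in $V'$, the excursion from such a node ends low with probability at least $\frac12$. Hence
$$\Phi_P\ge G(V)G(V')/(16K).$$

A step from $(2,x,2)$ to $(2,x',2)$, with $x\in V$ and $x'\in V'$, has stationary probability at most $\varepsilon G(V)G(V')\le16K\varepsilon\Phi_P$. The excursions which start low and reach a node $(2,x,2)$ with $x\in V\setminus V'$ have measure at most $2\Phi_P$. Those which remain in the middle one step after first reaching such a node have measure at most $\Phi_P/8$.

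If $16K\varepsilon\le\frac14$, the upward crossings with none of these three features have measure at least $\Phi_P/2$. Such a crossing has at most one middle node $(1,\cdot,\cdot)$, and no three consecutive middle nodes $(2,\cdot,2)$. It therefore has at most $3+1+3$ middle nodes. This proves the claim.

Comparing likelihoods on these short crossings gives
$$\Phi_P(I)\le2K^8e^{a}\Phi_Q(I),\qquad\Phi_P(-I)\le2K^8e^{-b}\Phi_Q(-I).$$
By symmetry $\Phi_P(-I)=\Phi_Q(I)$ and $\Phi_Q(-I)=\Phi_P(I)$, and the restarts make these numbers positive. Multiplying the inequalities gives $e^{b-a}\le4K^{16}$, a contradiction. ∎

PROOF OF (b). Choose $\eta>0$ so that $\{g\ge(1+\eta)f\}$ has positive probability. Take disjoint subsets $C_1,\dots,C_N$ of this set, each of positive probability, with union $C$. Put $q_F=\prod F(C_i)$ and $q_G=\prod G(C_i)$, and choose a set $C_0$ with $F(C_0)=(q_Fq_G)^{1/2}$.

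A play of arm 2 with outcome in $C_i$, $i>1$, is *in order* if the preceding play used arm 2 and had outcome in $C_{i-1}$. Define a rule with memory two as follows.

(i) After a play of arm 2 with outcome in $C_i$, change arms if $1<i<N$ and the play is not in order, or if $i=N$ and it is in order. After every other play of arm 2, stay.

(ii) After a play of arm 1 preceded by a play of arm 2, stay exactly when the earlier outcome lay in $C_N$.

(iii) After two plays of arm 1, stay unless the latest outcome lies in $C_0$.

Apart from initial effects, a run of two or more plays of arm 1 begins exactly when successive outcomes of arm 2 have fallen in $C_1,\dots,C_N$. The ends of these runs are renewal times.

Let $q=\prod F_2(C_i)$. Since the pattern cannot overlap itself, a renewal cycle contains on average $1/q$ plays of arm 2. Its expected number of plays of arm 1 lies between $1/F_1(C_0)$ and $1/F_1(C_0)+1+F_2(C)/q$. Considering both assignments, we obtain
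$$L_\infty\le K(q_F/q_G)^{1/2}+2F(C)\le K(1+\eta)^{-N/2}+2F(C).$$
Since $F$ has no atoms, $N$ may be taken large and $F(C)$ small. ∎
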